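# Exact convergence factor of a domain decomposition method for Maxwell's equations in a waveguide

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-level Schwarz methods for time-harmonic waves are often analysed through the limit of their spectrum as the number $N$ of subdomains tends to infinity. In this paper we determine the convergence factor for every finite $N$. We consider the stationary parallel Schwarz iteration, at the continuous level, for Maxwell's equations in a straight homogeneous waveguide with perfectly conducting walls, cut into equal overlapping slabs. For each mode, we express the spectral radius through one distinguished root of a scalar equation and prove that it is nondecreasing in $N$. We also bound its distance to the limit from both sides, with optimal absolute constants. These results give sharp convergence thresholds. For perfectly matched layers (PMLs) and subdomains of fixed size in a lossless guide, the stretch $\sigma$ needed for convergence at all non-cut-off frequencies grows like $N^{3/4}$. For large $\sigma$, the absorption needed for weak scalability at all frequencies decays like $\sigma^{-3}$. We identify the constants in both laws and the transition between them.

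**Keywords** Maxwell's equations · Schwarz methods · Weak scalability · Waveguides · Block Toeplitz matrices · Perfectly matched layers

## 1 Introduction

Time-harmonic Maxwell problems lead to large indefinite systems, for which domain decomposition methods are a common choice of solver. On a chain of subdomains of fixed size, a one-level Schwarz method may converge at a rate independent of the length of the chain. This property is called weak scalability.

Bootland, Dolean, Kyriakis and Pestana [1] studied it through the limiting spectrum of a non-Hermitian block Toeplitz matrix. Dolean, Tonnoir and Tournier [5] extended the approach to three-dimensional Maxwell waveguides with impedance or PML transmission conditions. Each mode is propagated by a matrix $I_N$ depending on two complex coefficients $a$ and $b$. The main theorem of [5] states that, if $ab\ne0$,

$$\lim_{N\to\infty}\rho(I_N)=\rho_\infty:=\max(|a+b|,|a-b|).\tag{1}$$

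This limit leaves two questions open. First, it is not uniform: $I_N$ is nilpotent when $a=0$, and the computations in [5] show a slow approach to the limit for strong PMLs. Second, in a lossless guide every propagative mode has $\rho_\infty\ge1$. The limit therefore cannot tell whether the method converges on a given number of subdomains.

Several works address neighbouring questions. The bound $\|I_N\|_2\le\rho_\infty$ is noted in [1]. For complex diffusion, Dolean, Gander and Kyriakis treat two and three subdomains in [3], and find the dependence on $N$ asymptotically for small overlap in [4]. Gander and Zhang [7, 8] study the scaling in $N$ for Helmholtz problems by evaluating the spectral radii. They report that, without damping, the overlap must shrink as $N$ grows.

Sufficient conditions for convergence in terms of impedance-to-impedance maps are given in [9] and, for heterogeneous Maxwell problems, in [2]. PML transmission is analysed at high frequency for fixed decompositions of nontrapping Helmholtz problems in [6]; see [14] for growing decompositions. Recent work on block Toeplitz matrices gives bounds independent of $N$ and asymptotic spectra [10, 12]. To our knowledge, the dominant eigenvalue of $I_N$ has not been identified for general $N$ and complex $a,b$.

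The key idea of this paper is to treat the spectral radius as a function of the complex ratio $b/a$. When this ratio is purely imaginary, an exact identity allows the eigenvalues to be compared. The maximum principle then carries the comparison, and the resulting estimates, to all other values. The main contributions are the following.

- We give an exact formula for $\rho(I_N)$, valid for all $N\ge2$, $a\ne0$ and $b\in\mathbb C$, and prove that $\rho(I_N)$ is nondecreasing in $N$ (Theorem 1).
- Under the same assumptions, we replace (1) by
$$\rho_\infty\,\chi^{-2\pi^2/(N-1)}\le\rho(I_N)\le\rho_\infty\,\chi^{-1/(N-1)},\qquad \chi=\max_\pm\Big|1\pm\frac{b}{(N-1)a}\Big|.\tag{2}$$
The constants $1$ and $2\pi^2$ are optimal.
- For PML transmission with fixed lengths and large stretch, we find the asymptotically sharp condition on stretch, absorption and $N$ for convergence at all frequencies (Theorem 2).
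- In a lossless guide at a fixed frequency, we determine how the largest admissible $N$ grows for strong PMLs, and for impedance conditions with small overlap (Theorem 3).

Section 2 recalls the algorithm and its modal form. Section 3 determines the convergence factor, without using (1). Section 4 applies the result to PML and impedance conditions.

## 2 Modal form of the domain decomposition algorithm

We use the setting of [5]. Let $S\subset\mathbb R^2$ be a bounded Lipschitz domain. We consider

$$\nabla\times\nabla\times\mathbf E-k^2\mathbf E=0$$

in a section of the guide $\mathbb R\times S$, with $\mathbf E\times\mathbf n=0$ on the lateral wall. The wavenumber is constant, with $\operatorname{Re}k>0$ and absorption $\alpha:=\operatorname{Im}k^2\ge0$.

Each TE, TM or TEM mode gives two solutions with transverse parts $e^{\pm i\beta x}\widehat{\mathbf e}(y,z)$, where

$$\beta^2=k^2-\nu,\qquad \operatorname{Re}\beta\ge0,\qquad \operatorname{Im}\beta\ge0 .$$

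Here $\nu$ is a nonzero Neumann eigenvalue of $-\Delta$ on $S$ (TE), a Dirichlet eigenvalue (TM), or zero (TEM). The profiles $\widehat{\mathbf e}$ form an orthogonal basis of $L^2(S)^2$. As in [5], cut-off frequencies are excluded throughout, so that $\beta\ne0$.

Let $L>0$ be the core length, $\delta>0$ the overlap and $H=L+\delta$. The subdomains are

$$\Omega_l=(x_l,x_l+H+\delta)\times S,\qquad x_l=(l-1)H,\qquad l=1,\dots,N.$$

**Definition 1 (Schwarz iteration for the error).** Given a transmission operator $\mathcal T$, set

$$\mathcal B(\mathbf E)=((\nabla\times\mathbf E)\times\mathbf n)\times\mathbf n+\mathcal T(\mathbf E\times\mathbf n).$$

One iteration solves the homogeneous Maxwell equations in every $\Omega_l$. On each interior end face, $\mathcal B$ is set equal to its value on the previous iterate of the neighbouring subdomain. At the two ends of the guide, $\mathcal B=0$.

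Suppose that $\mathcal T$ acts on a mode as multiplication by $\lambda$. By [5, Propositions 1 and 2], $\mathcal B$ multiplies $\mathbf E\times\mathbf n$ by $\lambda-\eta$ for the wave entering the subdomain, and by $\lambda+\eta$ for the wave leaving it. Here $\eta=i\beta$ for TE and TEM modes, and $\eta=ik^2/\beta$ for TM modes.

Put $r=(\lambda+\eta)/(\lambda-\eta)$. For the impedance condition $\mathcal T=-ik\,\mathrm{Id}$, and for a PML of width $\ell>0$ and stretch $\sigma>0$ closed by a perfect conductor, the symbols in [5, Section 3.1] give

$$r=\pm\frac{k-\beta}{k+\beta}\quad\text{(impedance)},\qquad r=e^{2i\beta(1+i\sigma)\ell}\quad\text{(PML)}.\tag{3}$$

The minus sign corresponds to TM modes. We write

$$P=e^{i\beta H},\qquad R=re^{i\beta\delta}.$$

For both conditions $|P|\le1$ and $|R|<1$. Moreover, $P$ and $R$ tend to zero as $\nu\to\infty$.

The next result restates [5, Proposition 4] and the norm bound of [1].

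**Proposition 1 (Per-mode iteration).** *Let $u_l$ and $v_l$ be the coefficients of one mode in the data on the left and right faces of $\Omega_l$. One iteration is the map $I_N=I_N(a,b)$ on $\mathbb C^{2N}$ given by*

$$u_{l+1}'=bu_l+av_l,\qquad v_l'=au_{l+1}+bv_{l+1}\quad(1\le l<N),\qquad u_1'=v_N'=0,\tag{4}$$

*where*

$$b\pm a=\frac{P\pm R}{1\pm PR}.\tag{5}$$

*For arbitrary $a,b\in\mathbb C$,*

$$\|I_N(a,b)\|_2\le\rho_\infty=\max(|a+b|,|a-b|).\tag{6}$$

*Proof.* Write the transverse field in $\Omega_l$ as

$$\big(Ae^{i\beta(x-x_l)}+Be^{i\beta(x_l+H+\delta-x)}\big)\widehat{\mathbf e}.$$

After division by the common factor $\lambda-\eta$, its data are $u_l=A+PRB$ and $v_l=PRA+B$. The data sent to the neighbours are $u'_{l+1}=PA+RB$ and $v'_{l-1}=RA+PB$. Taking sums and differences gives (4) and (5).

The map (4) applies the normal matrix $\left(\begin{smallmatrix}b&a\\a&b\end{smallmatrix}\right)$ to each pair $(u_l,v_l)$. It then permutes the entries and sets two of them to zero. This proves (6). ∎

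The full iteration $\mathcal I_N$, acting on $L^2$ interface data, is the orthogonal sum of the matrices $I_N$ over all modes. By (5) and (6), their norms tend to zero as $\nu\to\infty$. Hence $\mathcal I_N$ is compact and

$$\rho(\mathcal I_N)=\max_{\rm modes}\rho(I_N).$$

The method converges for all initial data if and only if $\rho(\mathcal I_N)<1$. If every mode has $\rho_\infty<1$, then $\sup_N\|\mathcal I_N\|<1$ and the method is weakly scalable.

## 3 Analysis of the Schwarz algorithm

In this section $a$ and $b$ are arbitrary complex numbers. If $a=0$, then (4) consists of two shifts and $I_N$ is nilpotent. We therefore assume $a\ne0$.

The change of variables $v_l\mapsto-v_l$ shows that $I_N(-a,b)$ is similar to $I_N(a,b)$. Choose the sign in $q=\pm b/a$ so that $\operatorname{Re}q\ge0$, and put $\rho_N(q)=\rho(I_N(1,q))$. Then

$$\rho(I_N)=|a|\,\rho_N(q),\qquad \rho_\infty=|a|\,|1+q| .$$

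From now on $n=N-1$. In this section, $x$ and $y$ denote the real and imaginary parts of a complex angle $\theta$.

### 3.1 Parametrization of the eigenvalues

Let $D_m(\theta)=\sin m\theta/\sin\theta$, extended by continuity. The addition formulas give

$$D_N^2+D_{N-1}^2-2\cos\theta\,D_ND_{N-1}=1,\tag{7}$$

$$\begin{aligned}(D_N+1)\sin\tfrac{(N-1)\theta}2&=D_{N-1}\sin\tfrac{(N+1)\theta}2,\\ (D_N-1)\cos\tfrac{(N-1)\theta}2&=D_{N-1}\cos\tfrac{(N+1)\theta}2.\end{aligned}\tag{8}$$

The following description is a transfer-matrix form of the three-term recurrence used in [1].

**Proposition 2 (Eigenvalues).** *For every integer $N\ge2$ and every $q\in\mathbb C$,*

$$\rho_N(q)=\max\{|D_{N-1}(\theta)|:\ \theta\in\mathbb C,\ D_N(\theta)=\pm q\}.\tag{9}$$

*Proof.* If $q=0$, the matrix exchanges $u_{l+1}$ and $v_l$, so $\rho_N(0)=1$. This agrees with (9) by (7).

Let $q\ne0$ and $z\ne0$. The eigenvalue equations for $z$ read $u_1=v_N=0$ and

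$$\binom{u_{l+1}}{v_{l+1}}=M\binom{u_l}{v_l},\qquad M=\frac1z\begin{pmatrix}q&1\\-1&(z^2-1)/q\end{pmatrix}.$$

We have $\det M=1$. Choose $\theta$ with $\operatorname{tr}M=2\cos\theta$, that is,

$$q^2+z^2-2qz\cos\theta=1.$$

By the Cayley–Hamilton theorem, $M^{N-1}=D_{N-1}M-D_{N-2}\,\mathrm{Id}$. The lower right entry of this matrix is $D_N-(q/z)D_{N-1}$. Hence $z$ is an eigenvalue exactly when $(q,z)$ is proportional to $(D_N,D_{N-1})$. By (7), the factor of proportionality is $\pm1$.

Conversely, if $(q,z)=\pm(D_N(\theta),D_{N-1}(\theta))$, then (7) gives $\operatorname{tr}M=2\cos\theta$, and $z$ is an eigenvalue. ∎

### 3.2 The principal root

We now single out one solution of $D_N(\theta)=q$. Allowing real values of $N$ will be useful for proving monotonicity.

**Proposition 3 (Principal root).** *Let $N\ge2$ be real and $\operatorname{Re}q\ge0$. Up to sign, the equation $D_N(\theta)=q$ has exactly one solution in the strip*

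$$\Sigma_N=\{\theta:|\operatorname{Re}\theta|\le\pi/N\}.$$

*Its square is continuous in $(N,q)$. For $\operatorname{Re}q>0$, the root lies in the open strip, it is simple unless it is zero, and its square is holomorphic in $q$.*

*Proof.* The function $D_N$ is even and holomorphic near $\Sigma_N$. Since $|D_N(\theta)|\ge\sinh(N|y|)/\cosh y$, the solutions in $\Sigma_N$ are bounded, locally uniformly in $(N,q)$. On the boundary of the strip,

$$\operatorname{Re}D_N(\pm\pi/N+iy)=-\frac{\cos(\pi/N)\sinh y\,\sinh Ny}{|\sin\theta|^2}\le0.\tag{10}$$

By the argument principle, the number of solutions in $\Sigma_N$, counted with multiplicity, is therefore constant for $\operatorname{Re}q>0$.

As $q\downarrow0$, these solutions tend to the zeros of $D_N$ in $\Sigma_N$, which are the simple zeros $\pm\pi/N$. There is also a solution in $(0,\pi/N)$ for $0<q<N$, by the intermediate value theorem. The number of solutions is thus two, and they are $\pm\theta$. Equivalently, $\theta^2$ is a simple root of $D_N(\sqrt\omega)=q$, so it is holomorphic in $q$.

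For $\operatorname{Re}q=0$, existence follows by passing to the limit. Uniqueness is immediate if $q=0$, or if $N=2$, where $D_2=2\cos\theta$. In the remaining cases (10) excludes solutions on the boundary, so the count is again two. Continuity follows from uniqueness and local boundedness. ∎

We call this solution the *principal root*, and use it to define

$$z_N(q)=D_{N-1}(\theta),\qquad G_N(q)=\log\frac{|1+q|}{|z_N(q)|}=\log\left|\frac{\sin\frac{(N+1)\theta}2}{\sin\frac{(N-1)\theta}2}\right|.\tag{11}$$

The last equality comes from (8).

The function $D_{N-1}$ has no zero in $\Sigma_N$. It equals $1$ if $N=2$, and otherwise tends to infinity with $|y|$. Hence $|z_N|$ has a positive lower bound for each fixed $N$. For integer $N$, (6) and (9) also give $|z_N|\le\rho_N\le|1+q|$. Thus $G_N$ is harmonic in the right half-plane, continuous on its closure, and satisfies

$$0\le G_N(q)\le C_N\log(2+|q|).$$

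### 3.3 Purely imaginary ratios

When $q$ is imaginary, the modulus of an eigenvalue depends only on $q$ and on the imaginary part of its angle.

**Proposition 4 (Dominance on the imaginary axis).** *Let $N\ge2$ be an integer and $q=iQ$ with $Q\in\mathbb R$. Let $\theta=x+iy$ be the principal root, chosen with $y\ge0$. Then $\rho_N(q)=|z_N(q)|$ and*

$$2G_N(q)=\log\frac{\cosh(N+1)y}{\cosh(N-1)y}=\int_{(N-1)y}^{(N+1)y}\tanh t\,dt.\tag{12}$$

*Proof.* The case $Q=0$ is immediate, so let $Q\ne0$. Let $\theta'=x'+iy'$ be any solution of $D_N(\theta')=\pm iQ$. Then $y'\ne0$ and $|D_N(\theta')\pm1|^2=1+Q^2$.

Add the squared moduli of the two identities (8), using $|\sin w|^2+|\cos w|^2=\cosh(2\operatorname{Im}w)$. This gives

$$|D_{N-1}(\theta')|^2=(1+Q^2)\frac{\cosh(N-1)y'}{\cosh(N+1)y'},$$

which proves (12). The right-hand side decreases with $|y'|$. By (9), it remains to show that $|y'|\ge y$.

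Separate real and imaginary parts in $\sin N\theta'=\pm iQ\sin\theta'$, and use $\sin^2Nx'+\cos^2Nx'=1$. We obtain $Q^{-2}=F(\sin^2x',|y'|)$, where

$$F(p,t)=\frac{(1-p)\sinh^2t}{\cosh^2Nt}+\frac{p\cosh^2t}{\sinh^2Nt}=\frac{\sinh^2t+p}{\cosh^2Nt}+\frac{p\cosh^2t}{\sinh^2Nt\,\cosh^2Nt}.$$

The last expression shows that $F$ increases with $p$.

We claim that $F$ strictly decreases with $t>0$ when $p\ge N^{-2}$. This is clear for the second term of the last expression. The first term is nonincreasing provided that

$$\sinh t\,\coth Nt\,\cosh t\le N(\sinh^2t+p).$$

This inequality follows by multiplying the two bounds

$$\sinh t\coth Nt\le(\sinh^2t+N^{-2})^{1/2},\qquad \cosh t\le N(\sinh^2t+N^{-2})^{1/2},$$

of which the first uses $\sinh Nt\ge N\sinh t$. The claim is proved.

Translating $\theta'$ by a multiple of $\pi$ changes $D_N$ and $D_{N-1}$ only by signs, so we may assume $|x'|\le\pi/2$. If $|x'|\le\pi/N$, Proposition 3 gives $\theta'\in\{\pm\theta,\pm\bar\theta\}$, and $|y'|=y$. Otherwise, with $p_0=\sin^2(\pi/N)\ge N^{-2}$,

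$$F(p_0,|y'|)\le F(\sin^2x',|y'|)=Q^{-2}=F(\sin^2x,y)\le F(p_0,y).$$

Hence $|y'|\ge y$. ∎

**Proposition 5 (Bounds on the imaginary axis).** *For every integer $N\ge2$ and every $Q\in\mathbb R$,*

$$\log(1+Q^2/n^2)\le2n\,G_N(iQ)\le2\pi^2\log(1+Q^2/n^2).$$

*Proof.* We may assume $Q\ne0$, and we keep the notation of Proposition 4.

**Lower bound.** If $n=1$, then $z_2=1$ and equality holds. Let $n\ge2$. We have $D_N(\theta)=\sum_j\cos j\theta$, where $j=-n,-n+2,\dots,n$, and

$$\sum_j|j|=\lfloor N^2/2\rfloor\le n^2.$$

Taking imaginary parts and using the convexity of $\sinh$ gives

$$|Q|\le\sum_j\sinh(|j|y)\le\sum_j\frac{|j|}n\sinh ny\le n\sinh ny.$$

Therefore, by (12),

$$\log(1+Q^2/n^2)\le2\log\cosh ny\le2ny\tanh ny\le2n\,G_N(iQ).$$

**Upper bound.** Put $w=Ny$ and $\gamma=\pi^{-2}\tanh w$. By (12) and the concavity of $\tanh$,

$$nG_N(iQ)\le ny\tanh w\le\pi^2\gamma w.$$

Since $|x|\le\pi/N$ and $N\sinh(w/N)\le2\sinh(w/2)$, we also have

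$$\frac{Q^2}{n^2}\ge\frac{|\sin N\theta|^2}{N^2|\sin\theta|^2}\ge\frac{\sinh^2w}{\pi^2+4\sinh^2(w/2)}\ge\frac{\sinh^2w}{\pi^2\cosh w}=\gamma\sinh w .$$

It thus suffices to prove $e^{\gamma w}\le1+\gamma\sinh w$.

Integrating $2\cosh w+\cosh^{-2}w\ge3$ gives $2\sinh w+\tanh w\ge3w$. Hence

$$\gamma(\cosh w-1)=\pi^{-2}(\sinh w-\tanh w)\le3\pi^{-2}(\sinh w-w).$$

It follows that

$$\gamma(e^w-1-w)\le4\pi^{-2}(\sinh w-w)\le\sinh w-w.$$

As $0<\gamma<1$, comparison of power series now yields

$$e^{\gamma w}\le1+\gamma w+\gamma^2(e^w-1-w)\le1+\gamma\sinh w.\qquad∎$$

### 3.4 Exact convergence factor

We use three standard facts from potential theory [13].

- **(P1) Vesentini's theorem.** If a matrix depends holomorphically on a parameter, the logarithm of its spectral radius is subharmonic.
- **(P2) Phragmén–Lindelöf principle.** Let $U$ be subharmonic in the right half-plane and continuous on its closure. If $U(q)\le C\log(2+|q|)$ and $U\le0$ on the imaginary axis, then $U\le0$ everywhere.
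- **(P3) Extended minimum principle.** A harmonic function on a strip is nonnegative if it is bounded below and has nonnegative boundary values outside a finite set.

**Theorem 1 (Convergence factor for any number of subdomains).** *Let $N\ge2$ be an integer, $a\ne0$ and $b\in\mathbb C$. Choose $q=\pm b/a$ with $\operatorname{Re}q\ge0$.*

*(a) Let $\theta$ be the solution, unique up to sign, of $\sin N\theta/\sin\theta=q$ with $|\operatorname{Re}\theta|\le\pi/N$. Then*

$$\rho(I_N)=\rho_\infty\left|\frac{\sin\frac{(N-1)\theta}2}{\sin\frac{(N+1)\theta}2}\right|,\tag{13}$$

*where the quotient is $(N-1)/(N+1)$ if $\theta=0$.*

*(b) For fixed $a$ and $b$, the sequence $\rho(I_N)$ is nondecreasing.*

*(c) We have*

$$\rho_\infty\Big|1+\frac q{N-1}\Big|^{-2\pi^2/(N-1)}\le\rho(I_N)\le\rho_\infty\Big|1+\frac q{N-1}\Big|^{-1/(N-1)}.\tag{14}$$

*The constants $2\pi^2$ and $1$ are the best that hold for all $N$ and $q$.*

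*(d) There is an absolute constant $c>0$ such that, whenever $1+|q|\le cN$,*

$$\log\frac{\rho_\infty}{\rho(I_N)}=\pi^2\Big(\frac{\operatorname{Re}q}{2N^2}+\frac{|q|^2}{N^3}\Big)\Big(1+O\Big(\frac{1+|q|}N\Big)\Big).\tag{15}$$

*The implied constant is absolute.*

*Proof.* **Part (a).** By (P1), the function $\log\rho_N-\log|z_N|$ is subharmonic in the right half-plane. It is continuous on the closure, lies between $0$ and $G_N$, and vanishes on the imaginary axis by Proposition 4. By (P2), it vanishes identically. Hence

$$\rho(I_N)=|a|\,|z_N(q)|=\rho_\infty e^{-G_N(q)},\tag{16}$$

which is (13).

**Part (b).** By continuity, we may assume $\operatorname{Re}q>0$. Let $N$ vary over $[2,\infty)$, and put

$$W(\theta)=\frac{\cot\theta-N\cot N\theta}{\theta}.$$

We first show that $\operatorname{Re}W>0$ in the open strip $|x|<\pi/N$. The function $W$ is even, real on the real axis, and tends to zero as $|y|\to\infty$. Its only poles in $\Sigma_N$ are $\pm\pi/N$. Near $\pi/N$,

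$$W(\theta)=\frac{N}{\pi(\pi/N-\theta)}+O(1),$$

so $\operatorname{Re}W$ is bounded below in the strip.

For $x=\pi/N$ and $y>0$,

$$|\theta|^2\operatorname{Re}W=x\operatorname{Re}\cot\theta+y\,(\operatorname{Im}\cot\theta+N\coth Ny).$$

Since

$$\cot\theta=\frac{\sin2x-i\sinh2y}{\cosh2y-\cos2x},$$

we have $\operatorname{Re}\cot\theta\ge0$ and $|\operatorname{Im}\cot\theta|\le\coth y<N\coth Ny$. By symmetry, $\operatorname{Re}W>0$ on the whole boundary except at the poles. Then (P3) and the strong minimum principle give $\operatorname{Re}W>0$ inside.

The principal root vanishes only if $N=q$. At every other $N$, differentiating $D_N(\theta)=q$ gives $d\theta/dN=\cot N\theta/W$. Therefore

$$\begin{aligned}W\,\frac{d}{dN}\log z_N&=\cot n\theta\,(\cot\theta-N\cot N\theta)+(n\cot n\theta-\cot\theta)\cot N\theta\\&=\cot n\theta\cot\theta-\cot N\theta\,(\cot n\theta+\cot\theta)\\&=1,\end{aligned}$$

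by the addition formula for the cotangent. Thus

$$\frac d{dN}\log|z_N|=\operatorname{Re}\frac1W>0.$$

Since $z_N$ is continuous in $N$, its modulus is increasing. Now (b) follows from (16).

**Part (d).** Put $h=1/N$, $p=q/N$ and $w=N\theta$. The equation for $\theta$ becomes

$$\sin w=p\,\frac{\sin hw}h .$$

By the implicit function theorem, for small $(p,h)$ it has a unique solution $w(p,h)$ near $\pi$. This solution is analytic and satisfies $w(0,h)=\pi$. By continuity along the segment from $0$ to $q$, it corresponds to the principal root.

By (11), $NG_N=\operatorname{Re}\Phi(p,h)$, where

$$\Phi(p,h)=\frac1h\log\frac{\sin((1+h)w/2)}{\sin((1-h)w/2)}.$$

The function $\Phi$ is analytic near $(0,0)$, has real Taylor coefficients, and satisfies $\Phi(0,h)=0$. At $h=0$ we have $w=\pi/(1+p)+O(p^3)$, and

$$\Phi(p,0)=w\cot(w/2)=\tfrac{\pi^2}2p-\pi^2p^2+O(p^3).$$

Consequently,

$$\operatorname{Re}\Phi=\big(\tfrac{\pi^2}2+O(h)\big)\operatorname{Re}p-(\pi^2+O(h))\operatorname{Re}(p^2)+O(|p|^3).$$

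Since $\operatorname{Re}(p^2)=2(\operatorname{Re}p)^2-|p|^2$ and $\operatorname{Re}p\ge0$, this equals

$$\big(\tfrac{\pi^2}2\operatorname{Re}p+\pi^2|p|^2\big)\big(1+O(h+|p|)\big).$$

This proves (15).

**Part (c).** The functions $G_N$ and $\log|1+q/n|$ are harmonic in the right half-plane, continuous on its closure, and of logarithmic growth. Proposition 5 and (P2) give

$$\log|1+q/n|\le nG_N(q)\le2\pi^2\log|1+q/n|\qquad(\operatorname{Re}q\ge0).\tag{17}$$

Together with (16), this is (14).

The first inequality in (17) is an equality for $N=2$. For $q=i$ and $N\to\infty$, part (d) gives $nG_N\sim\pi^2/N^2$, whereas $\log|1+i/n|\sim1/(2N^2)$. Neither constant can therefore be improved. ∎

**Corollary 1 (Critical number of subdomains).** *Fix $k$, $S$, $L$, $\delta$ and one of the transmission conditions (3). There is $N_*\in\{1,2,\dots\}\cup\{\infty\}$ such that the Schwarz method on $N\ge2$ subdomains converges for all initial data if and only if $N\le N_*$.*

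*Proof.* Modes with $a=0$ have spectral radius zero. By Theorem 1(b), the maximum of $\rho(I_N)$ over the other modes is nondecreasing in $N$. ∎

*Remark 1 (Approach to the limit).* Theorem 1 contains (1), with the explicit error bound

$$0\le\rho_\infty-\rho(I_N)\le\frac{2\pi^2|b/a|}{(N-1)^2}\,\rho_\infty .$$

For fixed $a,b\ne0$, the error has exact order $N^{-2}$ if $|a+b|\ne|a-b|$, and exact order $N^{-3}$ otherwise. By (14), $(\rho(I_N)/\rho_\infty)^{N-1}$ is close to one exactly when $N\gg|b/a|$, and close to zero exactly when $N\ll|b/a|$. This locates the transition to the nearly nilpotent regime observed in [5].

*Remark 2.* The equation $\sin w=pw$ in the proof of (d), and the associated inverse-cube law, have a counterpart in the coupled-wave theory of distributed feedback lasers of Kogelnik and Shank [11].

## 4 Convergence thresholds for the transmission conditions

We return to the coefficients (5). When $R\ne0$, write $P=e^{i\phi}$ and $R=e^{i\psi}$, with

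$$\phi=\beta H=\phi_1+i\phi_2,\qquad \psi=\psi_1+i\psi_2.$$

Then

$$b+a=\frac{\cos\frac{\psi-\phi}2}{\cos\frac{\psi+\phi}2},\qquad b-a=\frac{\sin\frac{\psi-\phi}2}{\sin\frac{\psi+\phi}2}.$$

It follows that

$$a=\frac{\sin\phi}{\sin(\psi+\phi)},\qquad b=\frac{\sin\psi}{\sin(\psi+\phi)},\tag{18}$$

$$|b\pm a|^2-1=2\,\frac{\pm\sin\psi_1\sin\phi_1-\sinh\psi_2\sinh\phi_2}{\cosh(\psi_2+\phi_2)\pm\cos(\psi_1+\phi_1)}.\tag{19}$$

If $\beta$ is purely imaginary, then $\phi_1=0$ and $\rho_\infty<1$. If $\beta$ is real, then $\phi_2=0$ and $\rho_\infty\ge1$. By (16), a mode with $a\ne0$ converges exactly when $G_N(q)>\log\rho_\infty$.

### 4.1 PML transmission at all frequencies

For the PML, (3) gives

$$\psi=\beta(d+is),\qquad d=\delta+2\ell,\qquad s=2\sigma\ell .$$

For $t>0$, define

$$f(t)=\frac{t+\sinh t}{2t^3},\qquad g(t)=\pi^2\,\frac{(1+\cosh t)\sinh^2t}{t^4}.$$

Both functions are positive and tend to infinity as $t\to0$ and as $t\to\infty$. Denote their minima by $f_*$ and $g_*$; numerically, $f_*\approx0.234$ and $g_*\approx29.4$. The parameter that decides convergence is

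$$\mathcal K=\frac1d\,\min_{t>0}\Big(\alpha s^3f(t)+\frac{s^4}{(NH)^3}\,g(t)\Big).\tag{20}$$

Below, "at all frequencies" means for all non-cut-off $k$ with $\operatorname{Re}k>0$ and the prescribed value of $\alpha=\operatorname{Im}k^2$.

**Theorem 2 (Sharp PML threshold).** *Fix $L,\delta,\ell>0$.*

*(a) For any $\sigma>0$, if $f_*\alpha s^3>d$, then $\sup_N\|\mathcal I_N\|<1$ for each cross-section and each frequency.*

*(b) For each $\varepsilon\in(0,1)$ there is $s_0=s_0(\varepsilon,H,d)$ such that the following holds for all $s\ge s_0$, $N\ge2$, $\alpha\ge0$ and all cross-sections.*

- *If $\mathcal K\ge1+\varepsilon$, then $\rho(\mathcal I_N)<1$ at all frequencies.*
- *If $\mathcal K\le1-\varepsilon$, then $\rho(\mathcal I_N)>1$ at some frequency.*

*Proof.* Write $\beta=\xi+i\zeta$ and $t=\xi s$. Then $2\xi\zeta=\alpha$ and

$$\phi_1=\xi H,\qquad\phi_2=\zeta H,\qquad\psi_1=\xi d-\zeta s,\qquad\psi_2=t+\zeta d.$$

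**Step 1: modes with $\rho_\infty\ge1$.** For such a mode, (19) gives

$$\sinh\psi_2\sinh\phi_2\le|\sin\psi_1\sin\phi_1|.$$

This forces $\xi>0$ and

$$\zeta\sinh t\le\xi|\psi_1|=|\xi^2d-\zeta t|.$$

If $\psi_1<0$, the right-hand side is smaller than $\zeta t$, which is impossible. Hence

$$0\le\psi_1\le\xi d,\qquad \zeta(t+\sinh t)\le\xi^2d.\tag{21}$$

Since $\zeta=\alpha s/(2t)$, the last inequality reads $\alpha s^3f(t)\le d$. Under the hypothesis of (a), every mode therefore has $\rho_\infty<1$. This proves (a).

**Step 2: expansion near cut-off.** Let $s\to\infty$. Suppose that $t$ stays in a compact subset of $(0,\infty)$, and that $\alpha s^3$ and $s^4/(NH)^3$ stay bounded. Then $N/s\to\infty$ and

$$\zeta,\ \phi_2,\ \psi_2-t=O(s^{-2}),\qquad \phi_1,\ \psi_1=O(s^{-1}).$$

Equations (19) and (18) give

$$\log|a+b|=\frac{Ht^2}{s^2(1+\cosh t)}\big(d-\alpha s^3f(t)+o(1)\big),\qquad \frac ba=i\,\frac{s\sinh t}{Ht}+O(1).$$

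In particular, $\operatorname{Re}q=O(1)$ and $|q|/N\to0$. By (15),

$$G_N(q)=\frac{\pi^2s^2\sinh^2t}{H^2t^2N^3}+o(s^{-2}).$$

Subtracting, we obtain

$$\log|a+b|-G_N(q)=\frac{Ht^2}{s^2(1+\cosh t)}\Big(d-\alpha s^3f(t)-\frac{s^4g(t)}{(NH)^3}+o(1)\Big).\tag{22}$$

**Step 3: divergence.** Consider any sequence of parameters with $s\to\infty$ and $\mathcal K\le1-\varepsilon$. Then $\alpha s^3\le d/f_*$ and $s^4/(NH)^3\le d/g_*$.

Let $t$ attain the minimum in (20). It satisfies $f(t)\le f(1)$ or $g(t)\le g(1)$, so it stays in a compact subset of $(0,\infty)$. Set

$$\beta=\frac ts+i\,\frac{\alpha s}{2t}.$$

For any TM eigenvalue $\nu$, this is the axial wavenumber of a mode at $k^2=\nu+\beta^2$, and $\operatorname{Im}k^2=\alpha$. By (16) and (22), for large $s$ this mode satisfies

$$\log\rho(I_N)\ge\log|a+b|-G_N(q)>0.$$

The inequality persists under a small change of $\operatorname{Re}k^2$, so the cut-off frequencies of the other modes can be avoided.

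**Step 4: convergence.** Suppose, for a contradiction, that there is a sequence of parameters and modes with $s\to\infty$, $\mathcal K\ge1+\varepsilon$ and $\rho(I_N)\ge1$. Then $a\ne0$, the inequalities (21) hold, and $G_N(q)\le\log\rho_\infty$.

We first bound $\log\rho_\infty$. If $\xi(d+H)\le\pi/2$, then $\psi_1,\phi_1\ge0$ and $\psi_1+\phi_1\le\pi/2$. Since $\rho_\infty\ge1$, formula (19) shows that $\rho_\infty=|a+b|$, and the corresponding denominator is at least $\cosh t$. If $\xi(d+H)>\pi/2$, then $t\ge2$ for large $s$, and both denominators are at least $\frac12\cosh t$. In either case,

$$\log\rho_\infty\le\tfrac12(\rho_\infty^2-1)\le\frac{2dHt^2}{s^2\cosh t}.$$

Next we bound $|q|$ from below. By (21), $\zeta\le\xi d/(2s)$ and $\zeta\le dt^2/(s^2\sinh t)$. For large $s$, it follows that $\zeta\le\xi$ and $\phi_2\le1$. Hence

$$|\sin\phi|\le|\phi|\cosh\phi_2\le3\xi H.$$

Since $|\sin\psi|\ge\sinh\psi_2\ge t$, we obtain $|q|\ge s/(3H)$.

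Put $\mu=nH/s$. Combining these two bounds with (17), and using $|1+q/n|^2\ge1+|q|^2/n^2$, gives

$$\frac1\mu\log\Big(1+\frac1{9\mu^2}\Big)\le\frac{4dt^2}{s\cosh t}.$$

The right-hand side tends to zero, so $\mu\to\infty$. The left-hand side is then at least $1/(10\mu^3)$. Together with Step 1, this yields

$$\frac{s^4}{(NH)^3}\le\frac s{\mu^3}\le\frac{40\,dt^2}{\cosh t},\qquad \alpha s^3\le\frac d{f(t)}.$$

If $t\to0$ or $t\to\infty$ along a subsequence, both bounds tend to zero. Then $\mathcal K\to0$, which is excluded. Thus $t$ stays in a compact subset of $(0,\infty)$, Step 2 applies, and $\rho_\infty=|a+b|$ for large $s$. The bracket in (22) is at most $-\varepsilon d+o(1)$. Hence $\rho(I_N)<1$ for large $s$, a contradiction.

The estimates in Steps 3 and 4 involve the mode only through $\beta$, so $s_0$ does not depend on the cross-section. ∎

Two special cases describe the ends of this transition.

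**Lossless guides.** For $\alpha=0$, the threshold $\mathcal K=1$ is

$$s=\Big(\frac{d\,(NH)^3}{g_*}\Big)^{1/4}.$$

As $N\to\infty$, the stretch needed for convergence at all frequencies is therefore proportional to $N^{3/4}$. Above this threshold the method converges, although every propagative mode has $\rho_\infty\ge1$.

**Weak scalability.** Letting $N\to\infty$ in (b) shows that the condition in (a) is asymptotically sharp. For large $s$, the absorption needed for weak scalability at all frequencies is

$$\alpha=(1+o(1))\,\frac{d}{f_*s^3}.$$

*Remark 3.* The Taylor series gives $f(t)\ge t^{-2}+\frac1{12}+\frac{t^2}{240}>\frac15$, so $\alpha s^3\ge5d$ is always sufficient in (a). For the parameters $\delta=\ell=0.1$ and $\sigma=5$ used in the modal illustrations of [5], this reads $\alpha\ge3/2$. It covers $k=k_r+i/k_r$ for every $k_r>0$. The contraction constant in (a) is independent of $N$, but may depend on $k$ and $S$.

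### 4.2 Lossless guides at a fixed frequency

We finally estimate the number $N_*$ of Corollary 1.

**Theorem 3 (Largest admissible number of subdomains).** *Fix $S$, $H$ and a real non-cut-off wavenumber $k>0$.*

*(a) **PML transmission.** Fix $\delta$ and $\ell$. Let $\mathcal M$ be the finite set of real axial wavenumbers with $\sin(\beta H)\sin(\beta d)\ne0$. If $\mathcal M$ is empty, then $N_*=\infty$. Otherwise, let $\beta_0=\min\mathcal M$. There are $c,C>0$ such that, for all large $\sigma$,*

$$c\,e^{2\sigma\ell\beta_0}\le N_*\le C\,e^{2\sigma\ell\beta_0}.$$

*(b) **Impedance transmission.** Let $\mathcal M'$ be the finite set of axial wavenumbers $\beta\in(0,k)$ with $\sin\beta H\ne0$. If $\mathcal M'$ is empty, then $N_*=\infty$. Otherwise,*

$$\lim_{\delta\to0}\delta N_*^3=\min_{\beta\in\mathcal M'}\frac{\pi^2\sinh^2\tau\,(\cosh\tau+\varsigma\cos\beta H)}{\beta\,|\sin\beta H|^3},$$

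*where $\tau=\log\frac{k+\beta}{k-\beta}$ and $\varsigma$ is the sign of $\sin\beta H$.*

*Proof.* Evanescent modes have $\rho_\infty<1$ and converge for every $N$. It remains to treat real $\beta$.

**Part (a).** If $\beta\notin\mathcal M$, then $\rho_\infty=1$ by (19), and $b\ne0$ by (18). Either $a=0$, or (14) gives $\rho(I_N)<1$. In both cases the mode converges for every $N$.

If $\beta\in\mathcal M$, then as $s\to\infty$,

$$\log\rho_\infty\sim2|\sin\beta d\,\sin\beta H|\,e^{-\beta s},\qquad |q|\sim\frac{e^{\beta s}}{2|\sin\beta H|}.$$

Write $n=\mu|q|$. Then $n\log\rho_\infty=\mu(|\sin\beta d|+o(1))$, where the $o(1)$ does not depend on $n$. By (17),

$$\tfrac12\log(1+\mu^{-2})\le nG_N(q)\le2\pi^2\log(1+\mu^{-1}).$$

The mode thus converges when $\mu$ is below one positive constant, and diverges when $\mu$ is above another. Taking the minimum over $\mathcal M$ proves (a).

**Part (b).** If $\beta=k$ or $\sin\beta H=0$, then $a=0$ and the mode converges for every $N$.

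Let $\beta\in\mathcal M'$. Changing the sign of $R$ only changes the sign of $a$, so we may take $\psi=\beta\delta+i\tau$. As $\delta\to0$, (18) and (19) give

$$\log\rho_\infty\sim\frac{\beta\delta\,|\sin\beta H|}{\cosh\tau+\varsigma\cos\beta H},\qquad |q|\to\frac{\sinh\tau}{|\sin\beta H|},\qquad \operatorname{Re}q=O(\delta).$$

Choose $N$ so that $\delta N^3\to\kappa\in(0,\infty)$. By (15),

$$\frac{\log\rho(I_N)}\delta\longrightarrow\frac{\beta|\sin\beta H|}{\cosh\tau+\varsigma\cos\beta H}-\frac{\pi^2\sinh^2\tau}{\kappa\sin^2\beta H}.$$

If $\kappa$ is below the stated minimum, this limit is negative for every mode in $\mathcal M'$. If $\kappa$ is above it, the limit is positive for some mode. Corollary 1 completes the proof. ∎

**Interpretation.** In a lossless guide, the finite length of the chain supplies the factor $e^{-G_N}$, which can compensate for a limiting factor larger than one. Except in the degenerate cases of Theorem 3, it does so up to a number of subdomains that is exponential in the PML stretch, or proportional to $\delta^{-1/3}$ for impedance conditions. The second law quantifies the need for small overlap reported in [7, 8]. All these statements concern the stationary iteration at the continuous level, with the transmission condition also imposed at the two ends of the guide. They do not give GMRES iteration counts.
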